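\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}

\title{Noise-Tolerant Life-Long Matrix Completion via Dimension Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

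\begin{document}
\maketitle

\begin{abstract}
We consider an $m\times n$ matrix whose columns arrive one at a time. Apart from a few random outliers, the columns lie in a $\mu_0$-incoherent subspace of dimension $r$. Balcan and Zhang showed that an adaptive algorithm recovers the matrix and identifies the outliers with probability $1-\delta$ from $\cO(\mu_0rn\log(r/\delta))$ entries. We prove this theorem in less than a page by counting dimensions, with no matrix concentration and no singular values. The proof applies to the original algorithm. It also shows that if the sampled rows are never redrawn, then $\mu_0r\log(r/\delta)$ rows suffice, with leading constant one and without a side condition on $\mu_0$ that the original algorithm needs. Separately, we show that the companion theorem for bounded noise is false as stated, and we prove a replacement.
\end{abstract}

\section{Introduction}

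In life-long matrix completion, a learner meets the columns of a low-rank matrix in sequence and must fill in each one before the next appears. A column might hold the ratings of a newly released film, or the latencies from a new host to the rest of a network. Entries are costly, so the learner should inspect only a few of them unless the column contains something new.

Krishnamurthy and Singh~\cite{KS13,KS14} introduced the basic method: keep a dictionary of fully observed columns, and test each new column against it on a random set of rows. Balcan and Zhang~\cite{BZ16} reduced the number of rows to $\cO(\mu_0r\log(r/\delta))$ and allowed some columns to be random noise. This exact recovery result, Theorem~5 in the arXiv version of their paper, is the bound featured in their abstract and is our main subject. Its proof passes through the matrix Chernoff inequality and a case analysis of each round, although its conclusion concerns only linear dependence.

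\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item For sparse random noise, we give a short, self-contained proof of the exact recovery theorem (Theorem~\ref{thm:main}). Each sampled row removes, in expectation, at least a $1/(\mu_0r)$ fraction of the dimensions not yet seen. Once none remain, the sampled matrix has the same kernel as the full matrix, and both completion and outlier removal can be read off this kernel.
\item The same proof shows that redrawing the rows is unnecessary. Omitting that step gives the constant one and removes the assumption $\mu_0\le\mathrm{poly}(r/\delta)$ made in~\cite{BZ16}.
\item For bounded deterministic noise, we give a four-column counterexample to Theorem~1 of~\cite{BZ16}, which asserts that at most $r$ columns are stored. With a modified test, we obtain the asserted error rate while storing fewer than $2r$ columns. The proof of Theorem~\ref{thm:main} does not depend on this part.
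\end{itemize}

\section{Preliminaries}

\noindent\textbf{Notations:} The input is $\M\in\R^{m\times n}$. We write $\M_{\Omega S}$ for its submatrix with rows in $\Omega$ and columns in $S$, and a colon stands for all indices. The clean matrix is $\bL$, its rank is $r\ge1$, and its column space is $\U$. The orthogonal projection onto a subspace $\W$ is $\cP_\W$, the standard basis vectors are $\e_i$, and $\dag$ denotes the pseudoinverse. Logarithms are natural and $0<\delta<1$.

\subsection{Problem Setup}

\noindent\textbf{Noise Models:} Under \emph{sparse random noise}, $\M$ consists of the $n-s_0$ columns of a fixed matrix $\bL$ and $s_0$ outlier columns $\E$, interleaved in any order. The outliers are drawn from a non-degenerate distribution, independently of each other and of the learner's randomness. \emph{Non-degenerate} means that every proper linear subspace of $\R^m$ has probability zero. Under \emph{bounded deterministic noise}, $\bL$ has $n$ unit columns and $\|\M_{:t}-\bL_{:t}\|_2\le\epsilon$ for every $t$.

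\medskip
\noindent\textbf{Incoherence:} We assume that $\|\cP_\U\e_i\|_2^2\le\mu_0r/m$ for all $i\in[m]$. Summing over $i$ shows that $\mu_0\ge1$. The row space need not be incoherent.

\medskip
\noindent\textbf{Identifiability:} To tell clean columns from outliers, Balcan and Zhang assume that for every nonzero $\bu\in\U$, at least two columns of $\bL$ are not orthogonal to $\bu$.\footnote{They state this for every direction, and then in terms of an orthonormal basis of $\U$. The latter must be read as applying to every such basis. Otherwise the two columns $(\bu_1\pm\bu_2)/\sqrt2$ would qualify, and their algorithm would discard both.} It follows that \emph{each clean column is a linear combination of the other clean columns}. Indeed, if the others spanned a proper subspace of $\U$, a nonzero $\bu\in\U$ orthogonal to that subspace would violate the assumption.

\medskip
\noindent\textbf{Sampling Model:} The learner reads the current column on a uniformly random set $\Omega$ of $d\le m$ distinct rows, and may then request the rest of that column. The same set may be used for several columns.

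\section{Main Results}

We first prove the exact recovery theorem and compare the proof with earlier ones. We then turn to bounded noise.

\subsection{Sparse Random Noise}

Algorithm~\ref{alg} stores a column when the dictionary cannot explain its sampled entries. A stored column that never helps to explain another is reported as an outlier. The \emph{redrawing} version is Algorithm~2 of~\cite{BZ16}, with marks in place of counters. The \emph{single-draw} version keeps its first set of rows throughout.

\begin{algorithm}[ht]
\caption{Life-Long Matrix Completion with Outlier Removal}
\label{alg}
\textbf{Initialize:} Set $S=\emptyset$. Draw $\Omega\subseteq[m]$ of size $d$ uniformly at random.\\
\textbf{For} $t=1,\dots,n$, read $\M_{\Omega t}$ and do the following.
\begin{itemize}
\item[(a)] If $\M_{\Omega t}$ is outside the column space of $\M_{\Omega S}$, read $\M_{:t}$, set $\widehat\M_{:t}=\M_{:t}$, and add $t$ to $S$. In the redrawing version, also replace $\Omega$ by an independent draw.
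\item[(b)] Otherwise let $\ba=\M_{\Omega S}^{\dag}\M_{\Omega t}$, set $\widehat\M_{:t}=\M_{:S}\ba$, and mark every $j\in S$ with $a_j\ne0$.
\end{itemize}
\textbf{Output:} The unmarked stored columns as $\E$, the other columns of $\widehat\M$ as $\bL$, and the span of the marked columns as $\U$.
\end{algorithm}

\subsubsection{Recovery Guarantee}

\begin{theorem}[Exact Recovery]
\label{thm:main}
Let $\bL$ have rank $r$ and an identifiable, $\mu_0$-incoherent column space. Suppose that there are $s_0\le d-r-1$ non-degenerate outliers. Then Algorithm~\ref{alg} recovers $\bL$, $\U$ and $\E$ exactly with probability at least $1-\delta$, provided that
\begin{itemize}
\item[(i)] $d\ge\mu_0r\log(r/\delta)$ in the single-draw version, or
\item[(ii)] $d\ge2\mu_0r\log(\mu_0r^2/\delta)$ in the redrawing version.
\end{itemize}
It always reads at most $dn+(m-d)(r+s_0)$ entries, which is at most $2dn$ when $n\ge m$.
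\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the clean columns.

\begin{lemma}
\label{lem:rank}
For a uniformly random set $\Omega$ of $d$ rows, $\Pr[\rank\bL_{\Omega:}<r]\le re^{-d/(\mu_0r)}$.
\end{lemma}

\begin{proof}
Draw the rows one at a time. Let $\W_j$ be the space of vectors in $\U$ that vanish on the first $j$ rows drawn, and let $T_j$ be the union of their supports. We have $\cP_{\W_j}\e_i=0$ for $i\notin T_j$, and $\|\cP_{\W_j}\e_i\|_2\le\|\cP_\U\e_i\|_2$ for all $i$. Taking the trace of $\cP_{\W_j}$ gives
\begin{equation}
\label{eq:trace}
\dim\W_j=\sum_{i\in T_j}\|\cP_{\W_j}\e_i\|_2^2\le|T_j|\,\frac{\mu_0r}{m}.
\end{equation}
No row of $T_j$ has been drawn yet. So the next row lies in $T_j$ with conditional probability at least $|T_j|/m\ge\dim\W_j/(\mu_0r)$, and in that case the dimension drops by one. Hence $\mathbb{E}\dim\W_{j+1}\le(1-\frac1{\mu_0r})\,\mathbb{E}\dim\W_j$, and
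\[
\Pr[\rank\bL_{\Omega:}<r]=\Pr[\dim\W_d\ge1]\le\mathbb{E}\dim\W_d\le re^{-d/(\mu_0r)}.\qedhere
\]
\end{proof}

\noindent\emph{The sampled rows.} A column stored in step (a) is outside the span of those stored before it. So the stored columns are independent and $|S|\le\rank\M\le r+s_0$, which gives the count of entries. We claim that, with probability at least $1-\delta$, every set $\Omega$ drawn satisfies $\rank\bL_{\Omega:}=r$. In case (i) this is Lemma~\ref{lem:rank}. In case (ii) at most $r+s_0+1\le d$ sets are needed, so draw $d$ sets in advance. With $x=d/(\mu_0r)$, the probability that one of them fails is at most $dre^{-x}=\mu_0r^2xe^{-x}\le\mu_0r^2e^{-x/2}\le\delta$.

\medskip
\noindent\emph{The kernel.} Fix one of these sets $\Omega$, and append the sampled outliers to $\bL_{\Omega:}$ one at a time. At each step the columns so far span a proper subspace of $\R^d$. Its preimage in $\R^m$ is also proper, so the next outlier almost surely raises the rank. Thus $\rank\M_{\Omega:}=r+s_0$. Let $\N\subseteq\R^n$ be $\ker\bL$, padded with zeros at the outlier positions. Then $\N\subseteq\ker\M\subseteq\ker\M_{\Omega:}$, and both ends have dimension $n-s_0-r$. So, almost surely, all our sets satisfy
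\begin{equation}
\label{eq:kernel}
\N=\ker\M=\ker\M_{\Omega:}.
\end{equation}

\noindent\emph{The output.} In step (b) we have $\M_{\Omega t}=\M_{\Omega S}\ba$, so \eqref{eq:kernel} gives $\M_{:t}=\M_{:S}\ba$. Hence $\widehat\M=\M$. These relations, one for each unstored column, span $\ker\M$: subtracting multiples of them from any kernel vector leaves a relation among the stored columns, which must be trivial. The algorithm reports as outliers the columns that occur in none of these relations, that is, the positions where all of $\ker\M=\N$ vanishes. Every outlier is such a position by the definition of $\N$, and no clean column is, by identifiability. So $\E$ and $\bL$ are correct. Finally, each clean column is marked or is a combination of marked columns, so the marked columns span $\U$.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~5 of~\cite{BZ16}. That theorem requires $d\ge c\mu_0r\log(r/\delta)$, and a footnote in its proof assumes $\mu_0\le\mathrm{poly}(r/\delta)$. If $\mu_0\le(r/\delta)^p$, part (ii) gives the same conclusion for the same algorithm with $c=2p+4$. Part (i) gives $c=1$ for every $\mu_0$. The total reported in~\cite{BZ16} is the term $dn$; our count also includes the fully read columns.

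The redrawing version does need a side condition. To see this, fix $c$ and $\delta$, and take $r=1$, a large integer $\mu_0$, $d=\lceil c\mu_0\log(1/\delta)\rceil$ and $m=2d\mu_0$. Let $\bu$ be the normalized indicator of $2d$ rows. Present $d-2$ Gaussian outliers, each followed by a copy of $\bu$. Almost surely each outlier triggers a new draw. That draw misses the support of $\bu$ with probability at least $(1-2/\mu_0)^d$, which tends to $\delta^{2c}$ as $\mu_0\to\infty$. After a miss, $\bu$ is completed as zero. Since the number of draws grows with $\mu_0$, the failure probability tends to one.

We now compare the proof with prior work. The argument of~\cite{BZ16} bounds the least singular value of a sampled basis in order to show that it is nonzero. It then follows the dictionary through three kinds of arriving column. Table~\ref{tab} lists what replaces each ingredient.

\begin{table}[ht]
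\centering
\caption{Ingredients of the two proofs of exact recovery.}
\label{tab}
\smallskip
\begin{tabular}{lp{7.2cm}p{4.2cm}}
\toprule
Step & Balcan and Zhang~\cite{BZ16} & This paper\\
\midrule
Clean rank & SVD reduction and matrix Chernoff bound (their Lemmas 6, 16 and Proposition 7) & Trace bound \eqref{eq:trace} and a first moment\\
Sampling law & Bernoulli model, then passage to $d$-subsets & $d$-subsets directly\\
Outliers & Four facts on random vectors (Lemma 13) & Each raises the rank by one\\
Correctness & Three cases per round and a removal lemma (Lemmas 8, 9) & Kernel identity \eqref{eq:kernel}\\
\bottomrule
\end{tabular}
\end{table}

The closest elementary approach to adaptive completion is that of Ramazanli and P\'oczos~\cite{RP20} and Ramazanli~\cite{Ram22}. They use the fact that a nonzero vector of $\U$ has at least $m/(\mu_0r)$ nonzero entries, which is the one-dimensional case of~\eqref{eq:trace}. Their algorithms maintain pivot rows and either make several passes or complete the matrix in a second phase, so those analyses do not give Theorem~\ref{thm:main}. Inserted into Lemma~\ref{lem:rank}, the one-dimensional bound would give only $d$ of order $\mu_0r^2$. Both papers also write the noiseless algorithm with a single draw of $\Omega$. Jafarov~\cite{Jaf22} identifies noisy rows by the drop in rank when they are deleted, which is equivalent to our kernel criterion.

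The technique in Lemma~\ref{lem:rank} is not new. It is the coupon collector argument in the form used to show that a random subset of a matroid is spanning; see Karger~\cite{Kar98} and, for the decay of the expected rank deficit, C\u{a}linescu, Chekuri and Vondr\'ak~\cite{CCV09}. Hariri~\cite[Section 3]{Har26} also reports a direct span argument, for noiseless offline recovery from whole rows and columns. We claim no priority for the lemma. Our point is that it and the identity~\eqref{eq:kernel} prove the entire online theorem, outliers included.

\subsection{Bounded Deterministic Noise}

For bounded noise, Algorithm~1 of~\cite{BZ16} samples $\Omega$ with replacement and redraws it after each insertion. It stores column $t$ when the distance from $\M_{\Omega t}$ to the column space of $\M_{\Omega S}$ exceeds $\eta_k=C\sqrt{dk\epsilon/m}$, where $k=|S|$. Their Theorem~1 asserts the following for some constants $c,C$. If $d\ge c(\mu_0r+mk\epsilon)\log^2(2n/\delta)$, then with probability at least $1-\delta$ at most $r$ columns are stored and every column has error $\cO(\frac md\sqrt{k\epsilon})$. This statement cannot be proved as it stands.

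\subsubsection{A Counterexample}

\begin{proposition}
\label{prop:counter}
For all $c,C>0$ there is an instance satisfying these hypotheses, with $r=3$ and $\delta=1/2$, on which four columns are stored with probability greater than $1/2$.
\end{proposition}

\begin{proof}
Fix an integer $d\ge\max\{13,\,5c\log^216\}$, and let $m=4d$ and $n=4$. Split the rows into four equal blocks with normalized indicators $\f_1,\dots,\f_4$. For small $\gamma>0$ put
\[
\bv_1=\f_1+\gamma^3\f_4,\qquad \bv_t=\f_{t-1}+\gamma\f_t\quad(t=2,3,4),
\]
and let $\bL_{:t}=\bv_t/\|\bv_t\|_2$. Since $\bv_1=\bv_2-\gamma\bv_3+\gamma^2\bv_4$, the rank is $3$. Since $\U$ lies in the span of the $\f_i$, we may take $\mu_0r=4$. Obtain $\M$ by replacing the first column of $\bL$ with $\f_1$. The noise is at most $\epsilon=\gamma^3$, and the condition on $d$ holds once $4m\gamma^3\le1$.

With probability at least $1-16(3/4)^d>1/2$, each of the first four draws of $\Omega$ meets every block. On block $t$, the entries of $\M_{:t}$ are at least $\gamma/\sqrt{2d}$ and all earlier columns of $\M$ vanish. So each tested distance is at least $\gamma/\sqrt{2d}$, whereas $\eta_k\le C\gamma^{3/2}$. For small $\gamma$, all four columns are stored.
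\end{proof}

The step that fails in~\cite{BZ16} is their Lemma~2. For the first three columns above, it would bound the angle between the clean and noisy spans by $\sqrt{15\gamma^3}$. The vector $\bv_4$ lies in the clean span and shows that this angle is at least $\arctan\gamma$.

\subsubsection{Recovery Guarantee}

The example relies on large coefficients, which amplify the noise. We therefore penalize them. Draw one set $\Omega$ of $d$ distinct rows, and put $\Y=\sqrt{m/d}\,\M_{\Omega:}$ and $\nu=\epsilon\sqrt{m/d}$. When column $t$ arrives, compute
\[
\rho_t=\min_{\ba}\ \|\Y_{:t}-\Y_{:S}\ba\|_2^2+\nu^2\|\ba\|_2^2.
\]
If $\rho_t>7\nu$, read the column, output it, and add $t$ to $S$. Otherwise output $\widehat\M_{:t}=\M_{:S}\ba$ for the minimizer $\ba$.

\begin{theorem}[Approximate Recovery]
\label{thm:ridge}
Suppose that $0<\nu\le1$ and $d\ge8\mu_0r\log(2r/\delta)$. With probability at least $1-\delta$, this procedure stores fewer than $2r$ columns, and every $t$ satisfies
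\[
\|\widehat\M_{:t}-\bL_{:t}\|_2\le12\sqrt{k\nu}=12\,(m/d)^{1/4}\sqrt{k\epsilon},
\]
where $k=\max\{|S|,1\}$ when column $t$ arrives.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tropp} in the appendix, with probability at least $1-\delta$,
\begin{equation}
\label{eq:embed}
\tfrac12\|\x\|_2^2\le\tfrac md\|\x_\Omega\|_2^2\le2\|\x\|_2^2\qquad\text{for all }\x\in\U.
\end{equation}
Assume this holds. Each column of $\Y$ is within $\nu$ of the corresponding column of $\sqrt{m/d}\,\bL_{\Omega:}$, so its squared norm is at most $(\sqrt2+1)^2<6$.

Suppose that $|S|$ reaches $2r$. By the Schur complement formula, storing column $t$ multiplies $\det(\nu^2\I+\Y_{:S}^T\Y_{:S})$ by $\nu^2+\rho_t>7\nu$. So the determinant now exceeds $(49\nu^2)^r$. On the other hand, the $r$ largest eigenvalues of $\Y_{:S}^T\Y_{:S}$ sum to at most $12r$. The other $r$ sum to at most $2r\nu^2$ by the Eckart--Young theorem, since $\bL_{\Omega S}$ has rank at most $r$. Applying the arithmetic--geometric mean inequality to each group bounds the determinant by $13^r(3\nu^2)^r=(39\nu^2)^r$, a contradiction.

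A stored column has error at most $\epsilon\le\nu\le\sqrt\nu$. For any other column, $\rho_t\le7\nu$ gives $\|\Y_{:t}-\Y_{:S}\ba\|_2\le\sqrt{7\nu}$ and $\nu\|\ba\|_1\le\sqrt{7k\nu}$. Applying \eqref{eq:embed} to $\x=\bL_{:t}-\bL_{:S}\ba$, we obtain
\[
\|\widehat\M_{:t}-\bL_{:t}\|_2\le\|\x\|_2+\epsilon\|\ba\|_1\le\sqrt2\bigl(\sqrt{7\nu}+\nu+\sqrt{7k\nu}\bigr)+\sqrt{7k\nu}\le12\sqrt{k\nu}.\qedhere
\]
\end{proof}

The restriction on $\nu$ is harmless. If $\nu>1$, the zero estimate meets the error bound. If $\nu=0$, Algorithm~\ref{alg} without outlier removal is exact whenever $\rank\bL_{\Omega:}=r$. Compared with the statement in~\cite{BZ16}, Theorem~\ref{thm:ridge} needs fewer sampled rows and has a better dependence on $m/d$, but it changes the test and allows a larger dictionary. The penalized test and the determinant argument are adapted from the analysis of online ridge leverage scores by Cohen, Musco and Pachocki~\cite{CMP16}.

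\section{Conclusions}

Exact life-long completion with random outliers follows from one fact: the sampled rows preserve the kernel of the input. A trace bound and a first moment establish this fact with $\mu_0r\log(r/\delta)$ rows. Under bounded noise the size of the coefficients matters as well, and a penalized test controls it. It would be interesting to determine the best tradeoff between error and dictionary size in that setting.

\appendix
\section{A Concentration Result}

The following bound is used only in Theorem~\ref{thm:ridge}. It is the matrix Chernoff inequality for sampling without replacement, applied to the outer products of the rows of an orthonormal basis of $\U$.

\begin{lemma}[{\cite[Theorem 2.2]{Tro11}}]
\label{lem:tropp}
Let $\U\subseteq\R^m$ be a $\mu_0$-incoherent subspace of dimension $r$, and let $\Omega$ be a uniformly random set of $d$ distinct rows. Then \eqref{eq:embed} fails with probability at most
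\[
r\,(2/e)^{d/(2\mu_0r)}+r\,(e/4)^{d/(\mu_0r)}\le2r\,e^{-d/(8\mu_0r)}.
\]
\end{lemma}

\end{document}
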